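# How Much Surplus Must Myersonian Regression Give Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

Myersonian regression fits a linear pricing policy to a dataset of features and bids. An overpriced item costs the seller its whole value, and an underpriced item costs the difference. The known approximation schemes have additive error, so they say little when a nearly perfect policy exists. We ask what loss can be reached in polynomial time when some policy has average loss $\eta$.

The answer is $\eta^{1/3}$, and it improves to $\eta^{1/2}$ if the policy has a constant term. Both bounds come from a convex program followed by a discount. Neither exponent can be improved unless FPT = W[1], so both are optimal under the Exponential Time Hypothesis. More generally, with $n$ features and smallest nonzero bid $\nu$, the achievable loss is $\min\{n\eta,\sqrt{\eta/\nu},\eta^{1/3}\}$, up to an arbitrarily small power of $\eta$.

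## 1 Introduction

A seller who knows the buyer's value can collect all of it. A seller who prices items by their features collects less. The difference is the surplus she gives up, either to the buyer or through lost sales. When the features are informative, the best policy gives up very little, and we would like to compute a policy with the same property.

**Myersonian regression** We use the model of Liu, Paes Leme and Schneider [2020]. The input is a rational dataset $\{(x^t,v^t)\}_{t=1..m}$ with $x^t\in\mathbb R^n$ and $v^t\in[0,1]$. The revenue and loss of a price $p$ are¹
$$\mathrm{REV}(p;v)=\max(p,0)\cdot\mathbf 1\{p\le v\},\qquad \ell(p;v)=v-\mathrm{REV}(p;v).$$
We write
$$\mathrm{LOSS}(w)=\frac1m\sum_{t=1}^m\ell(\langle w,x^t\rangle;v^t),\qquad \mathrm{OPT}=\min_{\|w\|_2\le1}\mathrm{LOSS}(w).$$
In the *plain model*, $\|x^t\|_2\le1$. In the *offset model*, $x_1^t=1$ and the remaining coordinates have norm at most $1$.

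Liu et al. find a policy of loss $\mathrm{OPT}+\epsilon$ in time exponential in $\mathrm{poly}(1/\epsilon)$, and show that such a dependence is necessary. If $\mathrm{OPT}\le\eta$, their scheme therefore needs time exponential in a power of $1/\eta$ even to guarantee loss $\eta^{0.01}$. We ask which power of $\eta$ can be guaranteed in polynomial time.

**Our Results** Let $\nu$ be the smallest nonzero value in the dataset. Given that $\mathrm{OPT}\le\eta$, we obtain the following losses in polynomial time, up to constant factors and an exponentially small additive error.

| Model | Loss |
|---|---|
| plain | $\min\{n\eta,\ \sqrt{\eta/\nu},\ \eta^{1/3}\}$ |
| offset | $\min\{n\eta,\ \sqrt\eta\}$ |

The algorithms are elementary. Our main result, Theorem 3.4, is that every term in the table is optimal in the range where it is the smallest, unless FPT = W[1]. This holds even for algorithms that may output a policy of any norm.

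A constant term thus has computational value. Appending a constant feature to a plain dataset lets us reach loss $O(\sqrt\eta)$. Without it we cannot guarantee $\eta^{1/3+\delta}$, although a policy of loss $\eta$ that ignores this feature exists.

**Related work** Medina and Mohri [2014] introduced the batch learning of contextual reserve prices, and Shen et al. [2019] proposed a convex surrogate for it. Huchette et al. [2020] proved hardness of the optimization problem under ETH. Huh and Kandasamy [2025] give an additive approximation scheme for an online version.

The closest work on our question is Medina and Vassilvitskii [2017]. They turn a bid predictor with squared error $\sigma^2$ into a nonlinear policy with loss $O(\sigma^{2/3})$. The idea of regressing and then discounting is theirs, and the two discounts we use appear in the proofs of Liu et al. Our benchmark is the optimal pricing loss itself. We know of no earlier computational lower bound that matches a guarantee of this type.

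Our lower bound passes through sparse solutions of linear systems. Hardness for such problems goes back to Arora et al. [1997] and Amaldi and Kann [1998]. Foster et al. [2015] obtain a polynomial factor for sparse regression under a projection games conjecture. See also [SVP 2026] for recent work on lattices and codes. For halfspaces with a margin, Diakonikolas et al. [2019] rule out an approximation ratio equal to some small power of the inverse margin, under the Sliding Scale Conjecture.

These statements do not determine our exponents, for two reasons. First, a seller pays for slack, so inequalities that are free in classification are costly in pricing. Second, a discount repairs all sufficiently small errors at once. We therefore need a nearly optimal bound on both the *number* and the *size* of the errors. We prove it directly, using expander sketches (Guruswami et al. [2009], Berinde et al. [2008]).

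## 2 Approximation Algorithms

Our first algorithm uses absolute error weighted by value:
$$\varphi(p;v)=v\,|p-v|,\qquad \Phi(w)=\frac1m\sum_t\varphi(\langle w,x^t\rangle;v^t).$$

**Lemma 2.1.** *Let $|p|\le2$ and $0<s\le1$, and let $v=0$ or $v\in[\nu,1]$. Then $\varphi(p;v)\le3\,\ell(p;v)$, and*
$$\ell\Big(\frac p{1+s};v\Big)\le2s+\frac{\varphi(p;v)}{s\max(s,\nu)},\qquad \ell\Big(\frac{p-s}{1+s};v\Big)\le3s+\frac{\varphi(p;v)}s.$$

*Proof.* If $0\le p\le v$ then $\varphi\le v-p=\ell$. Otherwise $\ell=v$ and $|p-v|\le3$. This proves the first claim.

Consider the price $p/(1+s)$. If $|p-v|\le sv$, it lies in $[(1-2s)v,v]$ and loses at most $2s$. The loss is also at most $2s$ if $v\le s$. In the remaining case $v\ge\max(s,\nu)$, so $\varphi\ge sv^2\ge s\max(s,\nu)\,v$, and the loss never exceeds $v$.

Now consider $p'=(p-s)/(1+s)$. If $|p-v|\le s$ then $0\le v-p'\le3s$. Otherwise $v\le\varphi/s$. □

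**Version 1: regress and discount** Find $\hat w$ in the unit ball that minimizes the convex function $\Phi$ to within $\epsilon^3\nu$. For each power of two $s\in[\epsilon/2,1]$, form the policy $\hat w/(1+s)$ in the plain model, or $(\hat w-se_1)/(1+s)$ in the offset model. Output the best of these.

**Theorem 2.2.** *Version 1 runs in time polynomial in the input length and $\log(1/\epsilon)$, and its output has $\|w\|_2\le1$. If $\mathrm{OPT}\le\eta$, its loss is $O(\min\{\eta^{1/3},\sqrt{\eta/\nu}\}+\epsilon)$ in the plain model and $O(\sqrt\eta+\epsilon)$ in the offset model.*

*Proof.* Lemma 2.1 gives $\Phi(\hat w)\le3\eta+\epsilon^3\nu$. Average its other two inequalities over the dataset. For the three bounds, take $s$ within a factor of two of $\eta^{1/3}+\epsilon$, $\sqrt{\eta/\nu}+\epsilon$ and $\sqrt\eta+\epsilon$, respectively. If this quantity exceeds $1$, the bound is trivial. □

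**Version 2: discard conflicting slabs** With few features we can do better. We follow the Helly argument of Amaldi and Kann [1998], with the weight reduction of Bar-Yehuda and Even [1981]. For each $t$ with $v^t>0$ and each $j=1..\lceil\log_2(1/\epsilon)\rceil$, create the slab
$$\{w:(1-2^{-j})v^t\le\langle w,x^t\rangle\le v^t\}$$
with weight $2^{-j}v^t/m$.

While the slabs of positive weight have no common point in the unit ball, find an inclusion-minimal subfamily with no such point. Subtract its smallest weight from the weights of all its members. At the end, output a point of the ball that lies in every slab of positive weight.

**Theorem 2.3.** *In both models, Version 2 runs in time polynomial in the input length and $\log(1/\epsilon)$ and has loss at most $2(n+1)\,\mathrm{OPT}+\epsilon$.*

*Proof.* Each round eliminates a slab. Each feasibility test asks for the minimum-norm point of a rational polyhedron, which takes polynomial time (Kozlov et al. [1980]).

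*Step 1: slabs measure the loss.* Let $V(w)$ be the total original weight of the slabs missed by $w$. If $w$ loses $\theta v^t$ on point $t$, it misses slab $(t,j)$ exactly when $2^{-j}<\theta$. The sum of all $2^{-j}<\theta$ with $j\ge1$ lies in $[\theta,2\theta]$. Hence $\mathrm{LOSS}(w)-\epsilon\le V(w)\le2\,\mathrm{LOSS}(w)$.

*Step 2: charging.* Let $\Theta$ be the sum, over all rounds, of the smallest weight in that round. Every point of the ball misses a slab in each round, so the optimal policy has $V\ge\Theta$. By Helly's theorem each round involves at most $n+1$ slabs. The output misses only slabs whose weight was fully subtracted, so it has $V\le(n+1)\Theta$. □

## 3 Hardness of approximation

**Clique** We reduce from deciding whether a graph $G$ on $N$ vertices has a $k$-clique. The assumption FPT ≠ W[1] says that this cannot be done in time $f(k)N^c$ with $f$ computable and $c$ independent of $k$. It follows from ETH (Chen et al. [2006]). Below, "$N$ large" means larger than a computable function of $k$ and the fixed constants. Smaller graphs can be handled by brute force.

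**Tails** Let $\mathrm{tail}_D(y)$ be the $\ell_1$ norm of $y$ after its $D$ entries of largest magnitude are deleted. We build a linear system that has a very sparse solution if $G$ has a clique. Otherwise, every approximate solution has a large tail. The next three lemmas are proved in Appendix A.

**Lemma 3.1.** *For $N$ large, one can construct in time $N^{O(1)}$ a system $Ay=b$ with $N^{10}$ variables and at most $N^{10}$ equations. The vector $b$ is a standard basis vector, the columns of $A$ have $\ell_1$ norm at most $k^2$, and:*

- *If $G$ has a $k$-clique, some solution has $\|y\|_1\le k^3$ and $(\log N)^{O(k)}$ nonzero entries.*
- *Otherwise, $|\lambda|\le12\cdot2^k\,(\mathrm{tail}_N(y)+\|Ay-\lambda b\|_1)$ for all real $y$ and $\lambda$.*

Here the tail starts after only $N$ of the $N^{10}$ coordinates. For sharp exponents it has to start after a nearly linear number of them.

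**Lemma 3.2.** *Fix an odd integer $h\ge3$. Let $N$ be a large $h$-th power, and put $q=N^{h+11}$ and $R=N^{13}$. One can construct in time $q^{O(1)}$ a $q\times q$ system $Ay=b$. The vector $b$ is a standard basis vector, the columns of $A$ have $\ell_1$ norm at most $R$, and:*

- *If $G$ has a $k$-clique, some solution has $\|y\|_1\le R$ and at most $R$ nonzero entries.*
- *Otherwise, $\mathrm{tail}_{q/R}(y)+\|Ay-b\|_1\ge2/R$ for all $y\in\mathbb R^q$.*

We encode this system in items of value about $\tau$, which form a $2\pi$ fraction of the dataset. The remaining items are valuable and make a deep discount expensive.

**Lemma 3.3.** *In the setting of Lemma 3.2, let $\tau$ and $\pi$ be powers of two with*
$$q^{-1/2}\le\tau\le\tfrac12,\qquad \pi\le\tfrac14,\qquad \pi\tau^2\le1/q.$$
*In time $\mathrm{poly}(q,1/\pi)$ one can construct a plain dataset with $n=q+1$ and all values at least $\tau/4$, such that:*

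- *If $G$ has a $k$-clique, then $\mathrm{OPT}\le\pi\tau R/q$.*
- *Otherwise, $\mathrm{LOSS}(w)>\pi\tau/(2R^4)$ for every $w\in\mathbb R^n$.*

*If $\tau=1/2$, the same holds in the offset model.*

**Theorem 3.4.** *Assume FPT ≠ W[1]. Fix a rational $\gamma\in[1/3,1)$ and $\delta>0$. No polynomial-time algorithm, given a plain dataset and a number $\eta$, distinguishes*
$$\mathrm{OPT}\le\eta\qquad\text{from}\qquad\mathrm{LOSS}(w)>\eta^{\gamma+\delta}\ \text{ for all }w\in\mathbb R^n.$$
*This remains true when $\eta$ is below any fixed constant, $n\le\eta^{\gamma-1-\delta}$ and $\nu\ge\eta^{\max(0,1-2\gamma)+\delta}$. For $\gamma\ge1/2$ it also holds in the offset model.*

*Proof.* Let $f=\gamma/(1-\gamma)\ge1/2$, and let $h$ be a large odd constant. Add isolated vertices so that $N^{1/h}$ and $q^f$ are powers of two. This increases $N$ by a constant factor. Apply Lemma 3.3 with
$$\tau=\min\{\tfrac12,\ q^{f-1}\},\qquad \pi=q^{-f}/(4\tau).$$
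Its hypotheses hold because $q^{-f}\le q^{-1/2}\le\tau\le q^{f-1}$. If $\gamma\ge1/2$ then $\tau=1/2$.

Put $\eta_0=q^{-1-f}$ and $\eta=R\eta_0$. Then
$$q=\eta_0^{\gamma-1},\qquad \pi\tau=\eta_0^\gamma/4,\qquad \tau=\min\{\tfrac12,\ \eta_0^{1-2\gamma}\}.$$
A clique gives $\mathrm{OPT}\le\eta$. Without one, every policy loses more than $\eta_0^\gamma/(8R^4)$. Since $R=q^{13/(h+11)}$, all the stated inequalities hold once $h$ is large in terms of $\gamma$ and $\delta$.

The reduction takes time $N^{O(1)}$, with an exponent independent of $k$. A polynomial-time distinguisher would therefore give FPT = W[1]. □

Taking $\gamma=1/3$ and $\gamma=1/2$ gives the following.

**Corollary 3.5.** *Assume FPT ≠ W[1] and let $\delta>0$. No polynomial-time algorithm guarantees loss $O(\mathrm{OPT}^{1/3+\delta})$ in the plain model, $O(\mathrm{OPT}^{1/2+\delta})$ in the offset model, or $O(n^{1-\delta}\,\mathrm{OPT})$ in either.*

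The theorem also covers the intermediate regimes. Suppose $n=\eta^{-a}$ and $\nu=\eta^{a'}$ for rationals $a>0$ and $a'\ge0$. Section 2 gives loss $O(\eta^\gamma)$ with $\gamma=\max\{1-a,(1-a')/2,1/3\}$. For this $\gamma$, the hard instances have $n\le\eta^{-a-\delta}$ and $\nu\ge\eta^{a'+\delta}$. The offset model is the same with $\gamma=\max\{1-a,1/2\}$.

## 4 Generalization and Extensions

**Generalization** Version 1 learns from a number of samples that does not depend on $n$. Suppose the data are drawn independently from a distribution $\mathcal D$, on which some policy of norm at most $1$ has expected loss $\eta$.

**Corollary 4.1.** *Let $\bar\eta=\eta+\sqrt{\log(2/\delta)/m}$. With probability $1-\delta$, a polynomial-time algorithm finds a policy of expected loss $O(\bar\eta^{1/3})$ in the plain model and $O(\bar\eta^{1/2})$ in the offset model.*

*Proof.* The function $\varphi$ is bounded and $1$-Lipschitz in $p$. By the Rademacher bound for linear classes (Bartlett and Mendelson [2002]), with probability $1-\delta$ the function $\Phi$ is within $\Delta=O(\sqrt{\log(2/\delta)/m})$ of its expectation $\Phi_{\mathcal D}$ on the whole unit ball.

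Let $\hat w$ minimize $\Phi$ to within $\Delta$, and put $u=\Phi(\hat w)+\Delta$. Then $\Phi_{\mathcal D}(\hat w)\le u\le3\eta+3\Delta$. Discount $\hat w$ with $s=\min(1,u^{1/3})$ or $s=\min(1,u^{1/2})$, and take expectations in Lemma 2.1. □

**Second price auctions** With top bids $v_1\ge v_2$ in $[0,1]$, a reserve $p$ loses $v_1-\max(v_2,p)\mathbf 1\{p\le v_1\}$. The exponents $1/3$ and $1/2$ are optimal here too. The lower bounds are the case $v_2=0$.

For the upper bounds, use the convex function
$$\varphi=v_1(p-v_1)_++(v_1-v_2)(v_1-p)_+,$$
which is at most three times the loss. If $p\ge v_1$, the proof of Lemma 2.1 applies unchanged. If $p<v_1$, the item sells after either discount. The loss is then at most $3s$ if $v_1-p\le s$, and at most $v_1-v_2\le\varphi/s$ otherwise.

## 5 Conclusion

If a linear policy gives up only $\eta$ of the surplus, an efficient seller can guarantee to give up $O(\eta^{1/3})$, or $O(\sqrt\eta)$ with a constant term. Under FPT ≠ W[1] these exponents are optimal. We have not proved NP-hardness. We also leave open whether the exponent $1/3$ remains optimal when the benchmark policy posts no negative prices.

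## Footnotes

¹ Following the definition of REV in Liu et al., a negative price earns zero. The lower bound with exponent $1/3$ uses this convention.

# A Omitted Proofs

In this appendix $\|\cdot\|$ is the $\ell_1$ norm of a vector or tensor. For a linear map it is the induced norm, that is, the largest $\ell_1$ norm of a column. This norm is multiplicative under tensor products. We write $y_P$ for $y$ with all entries outside $P$ set to zero.

### Sketches

Consider a bipartite graph with left degree $d$, where $16$ divides $d$. Suppose every set $U$ of at most $K$ left vertices has a neighborhood $\Gamma(U)$ of size at least $\frac{15}{16}d|U|$. A *$K$-sketch* $H$ is the adjacency matrix of such a graph divided by $d$, with columns indexed by left vertices. Each column sums to $1$. We may add zero rows freely.

**Lemma A.1** (Guruswami et al. [2009], Theorem 1.3). *Fix $0<\alpha\le1$. For all $2\le K\le L$ there is a $K$-sketch with $L$ columns, degree $d=O((\log L)^{2+2/\alpha})$ and at most $d^2K^{1+\alpha}$ rows. It can be computed in time $\mathrm{poly}(L)$.*

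Divisibility of $d$ by $16$ can be arranged by taking $16$ copies of the right side.

**Lemma A.2.** *Let $H$ be a $K$-sketch.*

*(a) For every nonempty set $P$ of at most $K$ columns there is a linear map $E$ with $\|E\|\le2$ that preserves the sum of coordinates and satisfies $EHy=y$ for all $y$ supported on $P$.*

*(b) For all $y$ and $D$, we have $\mathrm{tail}_D(y)\le2\,\mathrm{tail}_D(Hy)+3\,\mathrm{tail}_K(y)$.*

*Proof.* By Hall's theorem, the members of any set $P$ of at most $K$ columns can be assigned disjoint sets of $15d/16$ neighbors each. We say that they *own* these rows.

(a) Let $F$ move the entry in each row to the owner of that row, and the entries of unowned rows to a fixed member of $P$. The restriction $M$ of $FH$ to the columns in $P$ is column-stochastic, with diagonal entries at least $15/16$. So $\|M-I\|\le1/8$. Hence $M^{-1}$ exists, has norm at most $2$ and preserves sums. Take $E=M^{-1}F$, extended by zero outside $P$.

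(b) Let $P$ index the $K$ largest entries of $y$ and let $B$ index the $D$ largest entries of $Hy$, both in magnitude. Start with $U=\emptyset$. While some member of $P\setminus U$ has more than $d/8$ neighbors in $B\cup\Gamma(U)$, add it to $U$. At the end,
$$\tfrac{15}{16}d|U|\le|\Gamma(U)|\le|B|+\tfrac78d|U|,$$
so $|U|\le16|B|/d\le D$.

Each member of $P'=P\setminus U$ owns at least $3d/4$ rows outside $B\cup\Gamma(U)$. For $a\in P'$, let $(Fz)_a$ be the sum of $z$ over these rows. Then $\|F\|\le1$, $FHy_U=0$ and $\|FHy\|\le\mathrm{tail}_D(Hy)$. On the columns in $P'$, the matrix $FH$ is nonnegative, with diagonal entries at least $3/4$ and column sums at most $1$. Therefore
$$\tfrac12\|y_{P'}\|\le\|FHy_{P'}\|\le\mathrm{tail}_D(Hy)+\mathrm{tail}_K(y).$$
Finally, $\mathrm{tail}_D(y)\le\|y_{P'}\|+\mathrm{tail}_K(y)$. □

### Proof of Lemma 3.1

The system describes a clique one vertex at a time, together with sketches of the vertices before and after it. The decoding resembles the reconstruction of a weighted automaton from prefixes and suffixes (Beimel et al. [2000]) and tensor train sketching (Hur et al. [2023]).

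*Step 1: the system.* Let $V$ be the vertex set and let $\Omega$ be a set of size $N^3$. Lemma A.1 with $\alpha=1$ gives an $N$-sketch $H:\mathbb R^{\Omega\times V}\to\mathbb R^\Omega$ of degree $d=(\log N)^{O(1)}$. Let $H'$ be the same map on $\mathbb R^{V\times\Omega}$.

A *chain* consists of tensors of variables $Y_1,\dots,Y_k\in\mathbb R^{\Omega\times V\times\Omega}$, together with the equations
$$(H\otimes I)Y_i=(I\otimes H')Y_{i+1},\qquad i=1..k-1.\tag{1}$$
We create a chain $Y^{c,u}$ for each pair of positions $c=(i,j)$ with $i<j$ and each ordered pair $u=(u_1,u_2)$ of adjacent vertices. In this chain, the entries of $Y_i$ whose middle index is not $u_1$ are replaced by the constant $0$. So are the entries of $Y_j$ whose middle index is not $u_2$.

We add one more tensor $Z\in\mathbb R^{\Omega\times V\times\Omega}$ and the equations
$$\sum_uY_1^{c,u}=Z\ \text{ for every }c,\qquad \text{(sum of the entries of }Z)=\lambda.\tag{2}$$
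This is the system $Ay=\lambda b$. It has at most $k^3N^9\le N^{10}$ variables and equations, and we pad it with unused variables. Each column has norm at most $\binom k2+1\le k^2$.

*Step 2: a clique gives a sparse solution.* Let $(X_1,\dots,X_k)$ be a clique. Let $f_0=g_{k+1}$ be a standard basis vector of $\mathbb R^\Omega$, and define
$$f_i=H(f_{i-1}\otimes e_{X_i}),\qquad g_i=H'(e_{X_i}\otimes g_{i+1}),\qquad Y_i=f_{i-1}\otimes e_{X_i}\otimes g_{i+1}.$$
Both sides of (1) equal $f_i\otimes g_{i+1}$. Each $Y_i$ is a probability vector with at most $d^k$ nonzero entries. For every $c=(i,j)$, assign these values to the chain with $u=(X_i,X_j)$ and zero to the other chains. With $Z=Y_1$, this solves the system for $\lambda=1$ within the stated bounds.

*Step 3: decoding a chain.* Take any $y$ and $\lambda$, and let $P$ index the $N$ largest entries of $y$ in magnitude. Each used variable has an index in $\Omega\times V\times\Omega$. Let $P_1\subseteq\Omega\times V$ and $P_2\subseteq V\times\Omega$ be sets of size $N$ that contain the first two and the last two components, respectively, of the indices of the variables in $P$. Let $E$ and $E'$ be the maps of Lemma A.2(a) for $(H,P_1)$ and $(H',P_2)$. The same two maps will serve for all chains.

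Define maps $U_i,W_i:\mathbb R^\Omega\to\mathbb R^{V^i}$ by letting $U_0=W_0$ be the sum of coordinates and
$$U_i=(U_{i-1}\otimes I)E,\qquad W_i=(I\otimes W_{i-1})E'.$$
They preserve sums and have norm at most $2^i$. For a chain $Y$, put
$$\mu_i=(U_{i-1}\otimes I\otimes W_{k-i})Y_i\in\mathbb R^{V^k}.$$
We show that these $k$ signed measures on vertex tuples nearly coincide.

Let $o_i$ be the norm of the part of $Y_i$ outside $P$, and let $r_i$ be the norm of the residual of (1). The map $EH-I$ has norm at most $3$ and vanishes on vectors supported on $P_1$. Hence $\|(EH\otimes I)Y_i-Y_i\|\le3o_i$. In the same way, $\|(I\otimes E'H')Y_{i+1}-Y_{i+1}\|\le3o_{i+1}$. By definition,
$$\begin{aligned}(U_i\otimes W_{k-i})(H\otimes I)Y_i&=(U_{i-1}\otimes I\otimes W_{k-i})(EH\otimes I)Y_i,\\ (U_i\otimes W_{k-i})(I\otimes H')Y_{i+1}&=(U_i\otimes I\otimes W_{k-i-1})(I\otimes E'H')Y_{i+1}.\end{aligned}$$
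The two left sides differ by at most $2^kr_i$. The right sides are within $3\cdot2^ko_i$ of $\mu_i$ and within $3\cdot2^ko_{i+1}$ of $\mu_{i+1}$, respectively. Writing $\mathrm{err}(Y)=\sum_io_i+\sum_ir_i$, we obtain
$$\|\mu_1-\mu_i\|\le6\cdot2^k\,\mathrm{err}(Y)\quad\text{for all }i.\tag{3}$$

*Step 4: without a clique, $\lambda$ is small.* Let $\mu=(U_0\otimes I\otimes W_{k-1})Z$, and fix $c=(i,j)$. For the chain $Y^{c,u}$, the measure $\mu_i^{c,u}$ vanishes on tuples with $X_i\ne u_1$, and $\mu_j^{c,u}$ vanishes on tuples with $X_j\ne u_2$. By (3), $|\mu_1^{c,u}|$ gives mass at most $12\cdot2^k\,\mathrm{err}(Y^{c,u})$ to tuples with $(X_i,X_j)\ne u$.

Let $r_c$ be the norm of the residual of the equations for $c$ in (2). Then $\|\mu-\sum_u\mu_1^{c,u}\|\le2^kr_c$. So the tuples in which $X_i$ and $X_j$ are not adjacent have $|\mu|$-mass at most
$$2^kr_c+12\cdot2^k\sum_u\mathrm{err}(Y^{c,u}).$$
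If $G$ has no $k$-clique, every tuple is of this kind for some $c$, so the sum of these bounds over $c$ is at least $\|\mu\|$. The entries of $\mu$ and of $Z$ have the same sum. Hence $|\lambda|$ is at most $\|\mu\|$ plus the absolute residual of the last equation in (2). Each residual and each entry outside $P$ is counted at most once, which proves the lemma. □

### Proof of Lemma 3.2

We compose the system with itself, as in Arora et al. [1997]. Composition alone raises the size and the gap to the same power. We therefore sketch the variables at every scale before composing, so that the tail nearly fills the sketch at one of the scales. In this proof, the constants in bounds on sizes and norms may depend on $k$ and $h$.

*Step 1: sketching at every scale.* Let $A_0y=\lambda b_0$ be the system of Lemma 3.1. Put $S=N^{1/h}$, so that there are $S^{10h}$ variables. For $j=h,\dots,10h-1$, let $H_j$ be an $S^{j+1}$-sketch with $S^{10h}$ columns and $S^{j+2}$ rows. Lemma A.1 with $\alpha=1/(20h)$ provides one of polylogarithmic degree. By Lemma A.2(b),
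$$\mathrm{tail}_{S^j}(y)\le2\,\mathrm{tail}_{S^j}(H_jy)+3\,\mathrm{tail}_{S^{j+1}}(y).$$
Iterate this, using $\mathrm{tail}_{S^{10h}}(y)=0$. If $G$ has no $k$-clique, Lemma 3.1 gives
$$|\lambda|\le O(1)\Big(\|A_0y-\lambda b_0\|+\sum_j\mathrm{tail}_{S^j}(H_jy)\Big).\tag{4}$$

*Step 2: the composed system.* We define systems $\Sigma_r(\lambda)$ for integers $-10h\le r\le h^2$.

- For $r\le0$, the system has one variable $z$ and the equation $z=\lambda$.
- For $r>0$, it has variables $y$ with the equations $A_0y=\lambda b_0$. For each $j$ and each row $a$ of $H_j$, it also contains a copy of $\Sigma_{r-j-2}((H_jy)_a)$ on fresh variables.

By induction, $\Sigma_r$ has $O(S^rN^{10})$ variables and equations. The scalar $\lambda$ occurs in exactly one equation, with coefficient $1$. So each $H_j$ adds $1$ to the norm of the column of a variable in $y$, and all columns have norm at most $k^2+9h$.

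Suppose $G$ has a clique. Use the sparse solution of Lemma 3.1 for $y$. In each copy, use the recursively defined solution scaled by $(H_jy)_a$. Only polylogarithmically many of these scalars are nonzero, and $\|H_jy\|\le\|y\|$. The recursion has constant depth, so $\Sigma_r(1)$ has a solution of norm $O(1)$ with $(\log N)^{O(1)}$ nonzero entries.

*Step 3: the tail of the composed system.* Suppose $G$ has no $k$-clique, and put $\theta=h/(h+2)$. We claim that for every $\lambda$, every assignment $z$ to $\Sigma_r(\lambda)$ and every set $P$ of fewer than $S^{\theta r}$ variables,
$$|\lambda|\le O(1)\,\big(\|z_{P^c}\|+\|\text{residual}\|\big).\tag{5}$$
For $r\le0$ the set $P$ is empty, and (5) is the triangle inequality.

For $r>0$, call a copy at scale $j$ *heavy* if it contains at least $S^{\theta(r-j-2)}$ variables of $P$. There are at most $S^{\theta(j+2)}\le S^j$ heavy copies at this scale, because $j\ge h$. Hence $\mathrm{tail}_{S^j}(H_jy)$ is at most the sum of $|(H_jy)_a|$ over the copies that are not heavy. The induction hypothesis bounds each of these terms. Substituting in (4) proves (5).

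Finally, take $\Sigma_{h^2}(1)$. Its size is $O(N^{h+10})\le q$, and we pad it with zero rows and columns. Since $S^{\theta h^2}=N^{h^2/(h+2)}>N^{h-2}=q/R$, inequality (5) applies to the $q/R$ largest entries. For $N$ large, all constants and polylogarithmic factors above are at most $R/2$. □

### Proof of Lemma 3.3

*Step 1: the dataset.* Put $\kappa=1/(2R)$. To an affine function $g(y)=\langle g',y\rangle-g_0$ on $\mathbb R^q$ with $\|g'\|_2\le1$ and $|g_0|\le q^{-1/2}$, we associate the datapoint
$$x=(2\tau,g'),\qquad v=\tau+\kappa g_0\in[\tau/2,3\tau/2].$$
The policy $w=\rho\cdot(1/2,\kappa y)$ prices this point at
$$\langle w,x\rangle=\rho\,(v+\kappa g(y)).\tag{6}$$

Let $\Xi$ be a 4-wise independent family of $\mathrm{poly}(q)$ vectors in $\{\pm1\}^q$ (Alon et al. [1986]), closed under negation. Note that $q$ is a perfect square because $h$ is odd. We repeat points so that the dataset has the following proportions.

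- A fraction $1-2\pi\ge1/2$ are *anchors*, with $x=e_1$ and $v=1/2$.
- A fraction $\pi$ are *coordinate points*, divided equally among the $2q$ functions $g(y)=\pm y_a$.
- A fraction $\pi$ are *equation points*, divided equally among the functions $g(y)=\langle\xi,Ay-b\rangle/(R\sqrt q)$ for $\xi\in\Xi$.

The last functions are admissible because every entry of $A^\top\xi$ has magnitude at most $R$, and $|\langle\xi,b\rangle|=1$.

If $\tau=1/2$, this is an offset dataset. For any $\tau$, halving all features and values gives a plain dataset and halves the loss of every policy. It therefore suffices to analyze the unhalved data, with the lower bound $s=\pi\tau/R^4$.

*Step 2: a clique gives small loss.* Let $y$ be the sparse solution, and take $w=(1/2,\kappa y)$. Then $\|w\|_2^2\le1/2$. Anchors are priced at their value, and by (6) so is every point with $g(y)=0$. The only other points are at most an $R/q$ fraction of the coordinate points, and each loses at most $\tau$. Hence $\mathrm{OPT}\le\pi\tau R/q$.

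*Step 3: without a clique, the loss exceeds $s$.* Suppose that some $w\in\mathbb R^n$ has $\mathrm{LOSS}(w)\le s$. The anchors force $\rho=2w_1$ to lie in $[1-4s,1]$, so $\rho\ge1/2$. Write $w=\rho\cdot(1/2,\kappa y)$. By (6), a point goes unsold if $\rho\kappa g(y)>(1-\rho)v$. This happens whenever $g(y)>24Rs\tau$. Since $s\tau\le1/(qR^4)$ and $R>48$,
$$\text{every point with }g(y)\ge\frac1{2R^2q}\text{ goes unsold.}\tag{7}$$
By Lemma 3.2, one of two cases holds.

First suppose $\mathrm{tail}_{q/R}(y)\ge1/R$. Then the $q/R$ largest entries of $y$ all have magnitude at least $1/(Rq)$. By (7), at least a $1/(2R)$ fraction of the coordinate points go unsold. The loss is at least $\pi\tau/(2R)>s$.

Now suppose $\|Ay-b\|_1\ge1/R$. Then $\sigma=\|Ay-b\|_2\ge1/(R\sqrt q)$. For a uniformly random $\xi\in\Xi$, the variable $X=\langle\xi,Ay-b\rangle$ is symmetric, with $\mathbb EX^2=\sigma^2$ and $\mathbb EX^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\Pr(X\ge\sigma/2)\ge3/32$. By (7), the corresponding equation points go unsold. The loss is at least $\frac3{32}\cdot\pi\cdot\frac\tau2>s$.

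Both cases contradict $\mathrm{LOSS}(w)\le s$. □
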